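# Characterization of the $L_p$-Norms by Radial Factorization Across Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every $L_p$-spherically symmetric random vector with a density acquires independent coordinates after multiplication by a suitable signal-dependent scalar gain. We ask which other norms have this property when the gain and the resulting marginals are unrestricted. If a norm on the finitely supported sequences has it in all sufficiently large dimensions, then the norm depends on all coordinates, with at most one exception, only through a weighted $L_p$-norm. The exception occurs, and we determine exactly when it is admissible. The classification extends to independent groups of coordinates of bounded size. For permutation invariant contours, convex or not, infinitely many dimensions already force the $L_p$ shape. For Orlicz balls, a single dimension $n\ge 4$ does. Thus, for $n\ge4$, the $L_p$-balls are the only Orlicz balls with a representation of Schechtman–Zinn type.

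*Key words:* characterization, generalized normal distribution, $\nu$-spherical distributions, radial factorization, cone measure, Orlicz balls

## 1 Introduction

The theorem of [Sinz et al.(2009)], which extends that of [Kac(1939)], identifies the $p$-generalized Normal as the only factorial distribution with a regular $L_p$-spherically symmetric density. Because this factorial member exists, every other density of the class can be made factorial by rescaling its radius. This *radial factorization* is used as a model of contrast gain control in vision [Lyu and Simoncelli(2009), Sinz and Bethge(2010)]. Read backwards, it produces a uniform point of the $L_p$-ball by rescaling independent variables. This is the representation of [Schechtman and Zinn(1990)] and [Rachev and Rüschendorf(1991)], a basic tool in the geometry of these balls [Barthe et al.(2005)].

All of this takes the $L_p$ contour as given. Let $\nu$ be any norm on $\mathbb R^n$, and let $X$ be *$\nu$-spherical*, that is, have a density $g(\nu(x))$. Is there a gain $\rho(X)>0$ such that $\rho(X)X$ has independent coordinates?

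The direction $X/|X|$ has density proportional to $\nu^{-n}$ on the Euclidean sphere, and no gain changes it. On the other hand, a quantile transform along each ray can produce any conditional law of the radius. The question is therefore whether $\nu^{-n}$ is, up to a constant, the directional density of *some* vector with independent coordinates. The same question decides whether the unit ball of $\nu$ has a representation of Schechtman–Zinn type. Work on Orlicz and Lorentz balls has had to proceed without one [Kabluchko and Prochno(2021), Barthe and Wolff(2021), Kabluchko et al.(2023)], but we know of no proof that none exists.

The closest earlier results are of two kinds. The first kind requires radius and direction of the factorial vector to be independent. This leads to the generalized gamma laws and a few related families [James(1979), Barthe et al.(2005)]. Such results say nothing about a gain that depends on the direction. The second kind recovers the factorial vector from a directional law already known to admit one [Kotlarski(1967), Letac(1981)].

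Here we treat the existence question, with no assumption on the gain or the marginals. In any single dimension, many norms admit a factorization. We show that among norms admitting one in all large dimensions, only the $L_p$ structure remains, up to one exceptional coordinate.

## 2 Characterization

A *gauge* is a continuous function with $\nu(\lambda x)=|\lambda|\nu(x)$ and $\nu(x)>0$ for $x\ne0$.

Let $E_1,E_2,\dots$ be Euclidean spaces of finite dimensions $d_i\ge1$, called *groups*. Put
$$H_n=E_1\oplus\dots\oplus E_n,\qquad D_n=\dim H_n,\qquad H=\bigcup_n H_n .$$
In the *scalar case*, $E_i=\mathbb R$ and $D_n=n$. Two vectors are *disjoint* if there is no group in which both have a nonzero component.

A gauge $\nu$ is *factorizable* on $H_n$ if there is a random vector $S=(S_1,\dots,S_n)\neq0$, with independent $S_i\in E_i$, whose direction has density proportional to $\nu^{-D_n}$. Equivalently, $S$ has the same directional law as a uniform point of $\{\nu\le1\}$. We call $S$ a *factorization*.

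**Theorem 1** *Let $\nu$ be a norm on $H$, and let $\mathcal N$ be the set of $n\ge3$ for which it is factorizable on $H_n$.*

*(a) Suppose that $\sum_{n\in\mathcal N}1/D_n=\infty$. Then there are $p\in[1,\infty]$, an index $j$, and a norm $N$ on $E_j\oplus\mathbb R$ with $N(z,t)=N(z,-t)$, such that*
$$\nu(x)=N\Big(x_j,\ \big\|(\nu(x_i))_{i\ne j}\big\|_p\Big)\qquad\text{for all }x\in H. \tag{1}$$

*(b) Conversely, let $\nu$ have the form (1), and let $n\ge\max(4,j)$. If $p=\infty$, then $n\in\mathcal N$. If $p<\infty$, then $n\in\mathcal N$ if and only if $t\mapsto N(z,t^{1/p})^{-D_n}$ is completely monotone for every nonzero $z\in E_j$. In every factorization, up to a common scale, the $S_i$ with $i\ne j$ have densities proportional to $\exp(-\nu(x_i)^p)$. For $p=\infty$ they are uniform on the unit balls.*

The hypothesis of (a) holds if the groups have bounded size and $\mathcal N$ contains all large $n$. In the scalar case, the inner norm in (1) is a weighted $L_p$-norm, and the variables in (b) are $p$-generalized Normal.

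We need three lemmas and the following elementary fact.

**(C)** Let $n\ge3$, and let $q_1,\dots,q_n$ be continuous near $0$, with $q_i(0)=1$ and $q_i(-t)=\overline{q_i(t)}$. Suppose $\prod q_i(t_i)=1$ whenever $\sum t_i=0$. Then $q_i(t)=e^{\mathrm iat}$ near $0$, with one real $a$ for all $i$.

Indeed, two nonzero arguments show that the $q_i$ coincide and have modulus one, and three give Cauchy's equation. The first lemma is the argument of [Kotlarski(1967)].

**Lemma 1** *For $n\ge3$, the law of a factorization of a gauge $\nu$ on $H_n$ is unique up to scale. If one exists, $\nu$ is invariant under changing the sign of any one group. If moreover the groups are scalar and $\nu$ is permutation invariant, the $S_i$ are identically distributed.*

PROOF. The directional density is bounded, so $\mathbb E(|S_i|/|S_k|)^\delta<\infty$ for $|\delta|<1$. By independence, $\mathbb E|S_i|^\delta<\infty$. Hence $\varphi_i(t)=\mathbb E|S_i|^{\mathrm it}$ is real analytic.

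When $\sum t_i=0$, the product $\prod\varphi_i(t_i)$ is determined by the directional law. By (C) and analyticity, two factorizations have the same $\varphi_i$ after one of them is rescaled. For bounded $f$ and $k\ne i$, the quantity
$$\mathbb E\big[f(S_i/|S_i|)\,|S_i|^{\mathrm it}\big]\,\varphi_k(-t)$$
is also determined by the directional law. The zeros of $\varphi_k$ are isolated, so the law of $S_i$ is determined.

Applying uniqueness to $S$ and $-S$ shows that each $S_i$ is symmetric. The directional density, and hence $\nu$, is therefore invariant under the sign changes. Applying uniqueness to permutations of $S$ gives the last claim. $\square$

For disjoint nonzero $x,y$, for $\sigma>0$ and for $0<\operatorname{Re}\theta<1$, put
$$Z_\sigma(x,y;\theta)=\int_0^\infty\lambda^{\sigma\theta}\,\nu(\lambda x+y)^{-\sigma}\,\frac{d\lambda}\lambda .$$

**Lemma 2** *Let the gauge $\nu$ be factorizable on $H_n$, and let $\sigma=D_n$. Let $x,x',y,y'\in H_n$ be nonzero, with each of $x,x'$ disjoint from each of $y,y'$. Then, for $0<\theta<1$,*
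$$Z_\sigma(x,y;\theta)\,Z_\sigma(x',y';\theta)=Z_\sigma(x,y';\theta)\,Z_\sigma(x',y;\theta). \tag{2}$$

PROOF. Split the groups into sets $I$ and $J$, carrying $x,x'$ and $y,y'$ respectively. Let $d=\sum_{i\in I}d_i$. For bounded functions $a,b$ on the two Euclidean spheres, polar coordinates give
$$\mathbb E\Big[a\Big(\frac{S_I}{|S_I|}\Big)b\Big(\frac{S_J}{|S_J|}\Big)\frac{|S_I|^{\mathrm it}}{|S_J|^{\mathrm it}}\Big]=C\iint a(\xi)b(\eta)\,Z_\sigma\Big(\xi,\eta;\frac{d+\mathrm it}\sigma\Big)\,d\xi\,d\eta .$$
The left side is a functional of $a$ times a functional of $b$. So the continuous kernel on the right has rank at most one.

This is (2) for Euclidean unit vectors and $\operatorname{Re}\theta=d/\sigma$. Homogeneity removes the first restriction, and analytic continuation in $\theta$ removes the second. $\square$

The third lemma is Laplace's method, in a form that needs smoothness only of the convex conjugate.

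**Lemma 3** *Let $\psi:\mathbb R\to\mathbb R$ be convex, with conjugate $h(\theta)=\sup_\tau(\theta\tau-\psi(\tau))$ finite on $(0,1)$. Fix $\theta\in(0,1)$ and put $I_\sigma=\int e^{\sigma(\theta\tau-\psi(\tau))}d\tau$. Then $\sigma^{-1}\log I_\sigma\to h(\theta)$ as $\sigma\to\infty$. If $h$ is $C^2$ near $\theta$, then*
$$\sqrt\sigma\,e^{-\sigma h(\theta)}I_\sigma\to\sqrt{2\pi h''(\theta)} .$$

PROOF. The first claim is the convergence of $L^\sigma$-norms to the supremum.

For the second, substitute $\tau=h'(\theta)+t/\sqrt\sigma$. The left side becomes $\int e^{-U_\sigma(t)}dt$, where $U_\sigma$ is convex with conjugate
$$U_\sigma^*(\eta)=\sigma\big[h(\theta+\eta/\sqrt\sigma)-h(\theta)-h'(\theta)\eta/\sqrt\sigma\big].$$
This tends locally uniformly to $a\eta^2/2$, where $a=h''(\theta)$. Now use $U_\sigma(t)=\sup_\eta(t\eta-U_\sigma^*(\eta))$. If $a>0$, then $U_\sigma(t)\to t^2/(2a)$. If $a=0$, then $U_\sigma(t)\to\infty$ for $t\neq0$. Taking $\eta=\pm1$ gives $U_\sigma(t)\ge|t|-C$ for large $\sigma$, so dominated convergence applies. $\square$

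PROOF OF THEOREM 1(a). We extend (2) to all exponents, adjoin a copy of an $L_p$-space, and compare each group with that copy. In this proof, a unit vector is one with $\nu(z)=1$.

By Lemma 1, the norm is invariant under sign changes of groups. Hence, for disjoint $x,y$,
$$\max(\nu(x),\nu(y))\le\nu(x+y)\le\nu(x)+\nu(y). \tag{3}$$
Also, $\nu(e^\tau x+y)$ is a supremum of functions $ae^\tau+b$ with $a,b\ge0$. Its logarithm is therefore convex in $\tau$.

**Step 1: identity (2) holds for every $\sigma>0$.** Fix the four vectors and $\theta\in(0,1)$. Let $M$ bound the four functions of the form $\lambda^\theta/\nu(\lambda x+y)$ that occur in (2). These functions decay like powers of $\lambda$ at $0$ and at $\infty$.

The difference of the two sides of (2), multiplied by $M^{-2\sigma}$, is thus holomorphic for $\operatorname{Re}\sigma>0$ and bounded for $\operatorname{Re}\sigma\ge1$. By Lemma 2, it vanishes at $D_n$ for all large $n\in\mathcal N$. Since $\sum_{n\in\mathcal N} 1/D_n=\infty$, these zeros violate the Blaschke condition. The difference is identically zero.

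**Step 2: adjoining an $L_p$-space.** We use the theorem of [Krivine(1976)]. For every normalized basic sequence there is $p\in[1,\infty]$ such that, for all $k$ and $\varepsilon>0$, some $k$ successive blocks of the sequence are $(1+\varepsilon)$-equivalent to the standard basis of $\ell_p^k$.

Apply it to a sequence consisting of one unit vector from each group, and discard initial blocks. We obtain disjoint vectors $u_1^k,u_2^k,u_3^k$, all disjoint from $H_k$, such that $\nu(\sum_l a_lu_l^k)\to\|a\|_p$ as $k\to\infty$. By equicontinuity and a diagonal argument, along a subsequence the limit
$$\nu\Big(x+\sum_{l=1}^3a_lu_l\Big):=\lim_k\nu\Big(x+\sum_{l=1}^3a_lu^k_l\Big)$$
exists for all $x\in H$ and $a\in\mathbb R^3$.

This extends $\nu$ to a space with three new scalar groups $\mathbb Ru_l$, which span $\ell_p^3$. The extension is sign invariant and satisfies (3). By dominated convergence, it satisfies (2) for all $\sigma>0$. This yields a substitution rule.

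**(S)** Let $x,x',v$ be nonzero, with $v$ disjoint from $x$ and $x'$. Suppose $\nu(\lambda x+v)=\nu(\lambda x'+v)$ for all $\lambda>0$. Then $\nu(x+y)=\nu(x'+y)$ for every $y$ disjoint from $x$ and $x'$.

Indeed, (2) with $y'=v$ gives $Z_\sigma(x,y;\theta)=Z_\sigma(x',y;\theta)$ for all $\theta\in(0,1)$, and the Mellin transform is injective.

Write $u=u_1$. Using (S) with $v=u_3$, we obtain
$$\nu(y+au_1+bu_2)=\nu\big(y+\|(a,b)\|_p\,u\big)\qquad(y\in H). \tag{4}$$
Call a unit vector $z\in E_i$ *ordinary* if $\nu(az+bu)=\|(a,b)\|_p$ for all $a,b$. Steps 3 to 6 show that, of two unit vectors in different groups, at least one is ordinary.

**Step 3: a product formula.** Put $\gamma(c)=\Gamma(c/p)$ if $p<\infty$, and $\gamma(c)=1/c$ if $p=\infty$. For $a,b>0$ and measurable $F\ge0$,
$$\iint_{\mathbb R_+^2}\alpha^{a-1}\beta^{b-1}F(\|(\alpha,\beta)\|_p)\,d\alpha\,d\beta=C_p\frac{\gamma(a)\gamma(b)}{\gamma(a+b)}\int_0^\infty r^{a+b-1}F(r)\,dr. \tag{5}$$

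Fix $\sigma>0$ and unit vectors $z_1,\dots,z_k$ in distinct groups of $H$. For $x\in\mathbb R_+^k$, write $x\cdot z=\sum x_iz_i$ and $x^{s-1}=\prod x_i^{s_i-1}$. For $s_i>0$ with $|s|:=\sum s_i<\sigma$, define
$$T(s)=\int_{\mathbb R^k_+}\frac{x^{s-1}\,dx}{\nu(x\cdot z+u)^{\sigma}}=\sigma\int_{\substack{x,r\ge0\\ \nu(x\cdot z+ru)\le1}}x^{s-1}r^{\sigma-|s|-1}\,dx\,dr \tag{6}$$
and
$$W(s)=s_1\cdots s_k\,T(s)\,\frac{\gamma(\sigma)}{\gamma(\sigma-|s|)} .$$
As $s_i\to0$, the function $W$ tends to the corresponding function with $z_i$ omitted. With all vectors omitted, it equals $1$. Write $T_z$ and $W_z$ for the functions belonging to a single vector $z$. We claim that
$$W(s)=\prod_{i=1}^k W_{z_i}(s_i). \tag{7}$$

Split $\{1,\dots,k\}$ into $I$ and $J$, and fix $\theta\in(0,1)$. Suppose that $a=\theta\sigma-|s_I|$ and $b=(1-\theta)\sigma-|s_J|$ are positive. Let $Q(s)$ be the integral of $x^{s-1}\alpha^{a-1}\beta^{b-1}$ over the nonnegative $(x,\alpha,\beta)$ with $\nu(x\cdot z+\alpha u_1+\beta u_2)\le1$. We compute it in two ways.

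First, (4), (5) and (6) give
$$Q(s)=\frac{C_p}\sigma\,\gamma(a)\gamma(b)\,\frac{T(s)}{\gamma(\sigma-|s|)} .$$
Second, write $(x_I,\alpha)$ and $(x_J,\beta)$ as multiples of points $\xi$ and $\eta$ of the standard simplices. Identifying these points with the corresponding vectors,
$$Q(s)=\frac1\sigma\iint\xi^{(s_I,a)-1}\,\eta^{(s_J,b)-1}\,Z_\sigma(\xi,\eta;\theta)\,d\xi\,d\eta .$$
By (2), this is a function of $s_I$ times a function of $s_J$.

The same is therefore true of $W$ on $\{|s_I|<\theta\sigma\}\times\{|s_J|<(1-\theta)\sigma\}$. Letting either set of variables tend to zero identifies the factors, so that $W(s)=W(s_I,0)W(0,s_J)$. Every $s$ with $|s|<\sigma$ is covered by some $\theta$. Induction on $k$ gives (7).

**Step 4: analyticity for $p<\infty$.** We show that
$$g_z(b)=\nu(z+b^{1/p}u)^p$$
is real analytic on $(0,\infty)$ for every unit vector $z$ in any group $E_l$.

Choose $n\in\mathcal N$ with $n\ge l$. Apply Step 3 with $\sigma=D_n$ and unit vectors $z_i\in E_i$, $i\le n$. Put
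$$m_z(s)=\int_{x\ge0,\ \nu(x\cdot z)\le1}x^{s-1}\,dx .$$
As $c=\sigma-|s|\to0$, formula (6) gives $cT(s)\to\sigma m_z(s)$, while $c\gamma(c)\to p$. Thus (7) yields
$$m_z(s)=C\prod_{i=1}^n\frac{T_{z_i}(s_i)}{\gamma(\sigma-s_i)}\qquad\Big(\sum_i s_i=\sigma\Big). \tag{8}$$
By analytic continuation, (8) holds for complex $s_i$ with positive real parts and sum $\sigma$.

Let $S$ be a factorization on $H_n$, and put $R_i=\nu(S_i)$ and $\Theta_i=S_i/R_i$. If $\sum t_i=0$, then $\Theta$ and $\prod R_i^{\mathrm it_i}$ are functions of the direction of $S$. Their joint law can thus be computed from a uniform point of the unit ball. It follows that $\Theta$ has full support in the product of the unit spheres, and that for almost every $z$,
$$\prod_i\mathbb E\big[R_i^{\mathrm it_i}\mid\Theta_i=z_i\big]=\frac{m_z(d_1+\mathrm it_1,\dots,d_n+\mathrm it_n)}{m_z(d_1,\dots,d_n)}\qquad\Big(\sum_i t_i=0\Big).$$
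On the left we used the independence of the pairs $(R_i,\Theta_i)$.

By (8) and (C), the function
$$w_i(t)=\frac{T_{z_i}(d_i+\mathrm it)}{T_{z_i}(d_i)}\cdot\frac{\gamma(\sigma-d_i)}{\gamma(\sigma-d_i-\mathrm it)}$$
agrees near $0$ with a characteristic function. A characteristic function that is analytic near $0$ is analytic on the whole line [Lukacs(1970), Ch. 7]. Since $w_i$ is also analytic, the two agree everywhere, and $|w_i|\le1$. By continuity in $z_i$, this bound holds for every unit vector $z_i$.

Consequently $T_{z_i}(d_i+\mathrm it)$ decays exponentially in $|t|$, because the Gamma function does. It is the Fourier transform of $\tau\mapsto e^{d_i\tau}\nu(e^\tau z_i+u)^{-\sigma}$. That function is therefore real analytic, and so is $g_{z_i}$.

**Step 5: the case $p<\infty$.** Let $z_1,z_2$ be unit vectors in different groups, and suppose that neither is ordinary. Put $g_i=g_{z_i}$. We have $g_i(0)=1$ and $g_i(b)/b\to1$ as $b\to\infty$. An affine $g_i$ would equal $1+b$, which would make $z_i$ ordinary. By Step 4, the zeros of $g_i''$ are therefore isolated.

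Since $\log g_i(e^\tau)$ is convex, the function $\epsilon_i(b)=bg_i'(b)/g_i(b)$ increases to $1$, and
$$b^2g_i''/g_i\ge-\epsilon_i(1-\epsilon_i).$$
Choose $b_i$ with $\epsilon_i:=\epsilon_i(b_i)>1/2$ and $g_i''(b_i)\ne0$. Put
$$\delta_i=\frac{b_i}{2\epsilon_i}<b_i,\qquad A_i=\frac14+\delta_i^2\,\frac{g_i''(b_i)}{g_i(b_i)} .$$
Then $A_i\ne1/4$, and $A_i\ge(2\epsilon_i-1)/(4\epsilon_i)>0$.

We apply (2) to
$$x=z_1+(b_1-\delta_1)^{1/p}u_1,\quad x'=u_1,\qquad y=z_2+(b_2-\delta_2)^{1/p}u_2,\quad y'=u_2 .$$
Let $\psi_{xy}(\tau)=p\log\nu(e^{\tau/p}x+y)$, with conjugate $h_{xy}$, and use the same notation for the other three pairs. Then
$$p\,Z_{p\sigma}(x,y;\theta)=\int e^{\sigma(\theta\tau-\psi_{xy}(\tau))}\,d\tau .$$
By (4),
$$\begin{aligned}
\psi_{x'y'}(\tau)&=\log(1+e^\tau),\\
\psi_{xy'}(\tau)&=\tau+\log g_1(b_1-\delta_1+e^{-\tau}),\\
\psi_{x'y}(\tau)&=\log g_2(b_2-\delta_2+e^\tau).
\end{aligned}$$
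These functions have slope $1/2$ at $\tau=0$, $-\log\delta_1$ and $\log\delta_2$, respectively. Their second derivatives there are $1/4$, $A_1$ and $A_2$. So their conjugates are smooth near $1/2$, with second derivatives $4$, $1/A_1$ and $1/A_2$ at that point.

Let $\sigma\to\infty$ in (2). The first part of Lemma 3 gives
$$h_{xy}=h_{xy'}+h_{x'y}-h_{x'y'}\qquad\text{on }(0,1).$$
Hence $h_{xy}$ is also smooth near $1/2$, and $h_{xy}''(1/2)=1/A_1+1/A_2-4$. The second part of Lemma 3, applied to (2) at $\theta=1/2$, now gives
$$4\Big(\frac1{A_1}+\frac1{A_2}-4\Big)=\frac1{A_1A_2},\qquad\text{that is,}\qquad\Big(\frac1{A_1}-4\Big)\Big(\frac1{A_2}-4\Big)=0 .$$
This contradicts $A_i\ne1/4$.

**Step 6: the case $p=\infty$.** Let $z_1,z_2$ be unit vectors in different groups. Define the Lipschitz functions
$$\psi(\tau_1,\tau_2)=\log\nu(e^{\tau_1}z_1+e^{\tau_2}z_2+u),\qquad\psi_i(\tau_i)=\log\nu(e^{\tau_i}z_i+u).$$
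Integration by parts in (6) gives
$$\frac{W(s)}{s_1s_2}=\frac{\sigma-|s|}\sigma\,T(s)=\int_{\mathbb R^2}(1-\partial_1\psi-\partial_2\psi)\,e^{s\cdot\tau-\sigma\psi}\,d\tau,$$
and likewise for $W_{z_i}$. By (7) and uniqueness of Laplace transforms, for each $\sigma>0$,
$$(1-\partial_1\psi-\partial_2\psi)\,e^{-\sigma\psi}=(1-\psi_1')(1-\psi_2')\,e^{-\sigma(\psi_1+\psi_2)}\quad\text{a.e.} \tag{9}$$

Each $\psi_i'$ is nondecreasing, with limits $0$ and $1$. Consider the interior of the rectangle $\{\psi_1'<1\}\times\{\psi_2'<1\}$. Comparing $\sigma=1$ and $\sigma=2$ in (9) shows that $\psi=\psi_1+\psi_2$ there. Substituting this back into (9) gives $\psi_1'\psi_2'=0$ almost everywhere on the rectangle.

So, for one $i$, the derivative $\psi_i'$ takes only the values $0$ and $1$ almost everywhere. By (3), $\psi_i(\tau)\to0$ at $-\infty$ and $\psi_i(\tau)-\tau\to0$ at $+\infty$. Thus $\psi_i(\tau)=\max(\tau,0)$, and $z_i$ is ordinary.

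**Step 7: conclusion.** By Steps 5 and 6, there is an index $j$ such that all unit vectors of all groups other than $E_j$ are ordinary. Let $z\in E_i$ be such a vector, and let $y\in H$ have $y_i=0$. Rule (S) with $v=u_1$ allows us to replace $z$ by $u_2$. Together with (4), this gives
$$\nu(y+az+bu)=\nu(y+au_2+bu_1)=\nu\big(y+\|(a,b)\|_p\,u\big).$$
Absorbing the components $x_i$, $i\ne j$, one at a time proves (1), with $N(z,t)=\nu(z+tu)$. $\square$

PROOF OF THEOREM 1(b). On the sum of the other $n-1$ groups of $H_n$, put $\|y\|=\|(\nu(y_i))_{i\neq j}\|_p$. Let $G$ have density proportional to $e^{-\|y\|^p}$, or be uniform on $\{\|y\|\le1\}$ if $p=\infty$. Its groups are independent.

Knowing the direction of $x$ is equivalent to knowing the pair
$$z=x_j/\nu(x_j),\qquad y=(x_i)_{i\ne j}/\nu(x_j).$$
For a uniform point of the unit ball, this pair has density proportional to $N(z,\|y\|)^{-D_n}$, with respect to cone measure in $z$ and Lebesgue measure in $y$. In particular, $y$ has the same directional law as $G$. Since $n-1\ge3$, Lemma 1 shows that every factorization has, up to scale, the form $(S_j,G)$.

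The law of $S_j$ is free. Hence a factorization exists exactly when, for almost every $z$, the conditional density of $y$ is a scale mixture of the density of $G$. The mixing law is then unique, depends measurably on $z$, and prescribes the conditional law of $\nu(S_j)$.

For $p<\infty$, Bernstein's theorem turns this condition into complete monotonicity. That property passes from almost every $z$ to every $z$ by continuity. For $p=\infty$, the condition says that $N(z,t)$ is nondecreasing in $t\ge0$, which always holds. $\square$

We now restrict to the scalar case. Under permutation invariance, convexity is not needed and far fewer dimensions suffice.

**Theorem 2** *Let $\nu$ be a permutation invariant function on the finitely supported sequences whose restriction to each $\mathbb R^n$ is a gauge. If $\nu$ is factorizable on $\mathbb R^n$ for infinitely many $n$, then it is a multiple of $\|\cdot\|_p$ for some $p\in(0,\infty]$.*

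**Theorem 3** *Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, and strictly increasing where it is positive, with $\Phi(0)=0$ and $\Phi(1)=1$. Let $n\ge4$. The gauge of the Orlicz ball $\{x\in\mathbb R^n:\sum_i\Phi(|x_i|)\le1\}$ is factorizable if and only if $\Phi(t)=t^p$ on $[0,1]$ for some $p\in(0,\infty)$.*

Every ball $\{\sum_i M(|x_i|)\le R\}$, with $M$ a finite-valued Orlicz function, takes this form after rescaling. Both theorems follow from a case of equality in the Cauchy–Schwarz inequality. For $x,y\in\mathbb R^m$, we write $\nu(x,y)$ for the gauge of their concatenation, padded with zeros.

**Lemma 4** *Let $\nu$ be a permutation invariant factorizable gauge on $\mathbb R^n$ with $\nu(e_1)=1$, and let $2\le m\le n/2$. Then*
$$\nu(x,x')^2\ge\nu(x,x)\,\nu(x',x')\qquad(x,x'\in\mathbb R^m). \tag{10}$$
*Suppose that for each $x\ne0$ equality holds with $x'=\lambda e_1$ for some $\lambda>0$. Then $\nu=\|\cdot\|_p$ on $\mathbb R^{m+1}$ for some $p\in(0,\infty]$.*

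PROOF. By Lemma 1, a factorization $S$ has identically distributed coordinates. For $F\in C_c(\mathbb R^n\setminus\{0\})$, polar coordinates give
$$\int F\,\nu^{-n}\,dx=C\int_0^\infty\mathbb EF(rS)\,\frac{dr}r,\qquad C>0 .$$
Take $F(x,y,w)=f(x)f(y)\chi(w)$, with real $f\in C_c(\mathbb R^m\setminus\{0\})$ and $\chi\ge0$. The factor $\chi$ is omitted if $n=2m$. By independence, $\mathbb EF(rS)\ge0$. Letting $\chi$ concentrate at $0$ shows that $k(x,y)=\nu(x,y)^{-n}$ is a positive semidefinite kernel on $\mathbb R^m\setminus\{0\}$. This gives (10).

In the case of equality, $k(x,\cdot)=c\,k(x',\cdot)$ for a constant $c$. Letting the second argument tend to infinity shows that $c=1$. Thus $\nu(x,y)=\nu(\lambda e_1,y)$ for all $y\in\mathbb R^m$, and $y\to0$ gives $\lambda=\nu(x)$.

For numbers $a,b\ge0$, put $a\circ b=\nu(ae_1+be_2)$. We have shown that $\nu(ae_1+be_2+ce_3)=(a\circ b)\circ c$. Hence $\circ$ is commutative and associative, and by induction
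$$\nu(x)=|x_1|\circ\dots\circ|x_{m+1}|\qquad(x\in\mathbb R^{m+1}).$$

Next, $a\circ b\ge a$. Otherwise $1\circ b=c<1$ for some $b$. Homogeneity and associativity would then give numbers $b_k$ with $1\circ b_k=c^k\to0$, which is impossible for a gauge. By continuity, every $a'\ge a$ has the form $a\circ d$. Therefore $a'\circ b=(a\circ b)\circ d\ge a\circ b$.

By [Bohnenblust(1940)], a homogeneous, commutative, associative and nondecreasing operation on $[0,\infty)$ with $0\circ1=1$ equals $\|(a,b)\|_p$ for some $p\in(0,\infty]$. $\square$

PROOF OF THEOREM 2. Normalize $\nu(e_1)=1$ and fix $m\ge2$. For nonzero $x,x'\in\mathbb R^m$, put
$$P(x,x')=\max_{\lambda>0}\frac{\sqrt\lambda}{\nu(\lambda x,x')} .$$
This is symmetric in $x$ and $x'$. By (10), $P(x,x)=1/\nu(x,x)$.

Apply Lemma 2 with $\theta=1/2$, taking for $y,y'$ copies of $x,x'$ on the next $m$ coordinates. Take $n$-th roots and let $n\to\infty$ through the admissible dimensions. We obtain $P(x,x')^2=P(x,x)P(x',x')$. At a maximizing $\lambda$, this reads
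$$\nu(\lambda x,x')^2=\nu(\lambda x,\lambda x)\,\nu(x',x').$$
With $x'=e_1$, and after rescaling, this is the hypothesis of Lemma 4. The exponent $p$ is fixed by $\nu(e_1+e_2)$, and $m$ is arbitrary. $\square$

PROOF OF THEOREM 3. If $\Phi(t)=t^p$ on $[0,1]$, the $p$-generalized Normal is a factorization.

Conversely, let the gauge $\nu$ be factorizable. Note that $\nu(v)=1$ exactly when $\sum_i\Phi(|v_i|)=1$. Rescale a given nonzero $x\in\mathbb R^2$ so that $\Phi(|x_1|)+\Phi(|x_2|)=1/2$, and let $x'=(\lambda,0)$ with $\Phi(\lambda)=1/2$. Then
$$\nu(x,x)=\nu(x,x')=\nu(x',x')=1 .$$
By Lemma 4, $\nu=\|\cdot\|_p$ on $\mathbb R^3$. Here $p<\infty$, because $\nu(e_1+e_2)>1$.

The function $\phi(t)=\Phi(t^{1/p})$ therefore satisfies $\phi(a)+\phi(b)+\phi(1-a-b)=1$ for $a,b\ge0$ with $a+b\le1$. Comparing with the pair $(a+b,0)$ shows that $\phi$ is additive. So $\phi(t)=t$ on $[0,1]$. $\square$

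## 3 Discussion

The theorems show that the $L_p$ contour need not be assumed in order to arrive at the $p$-generalized Normal. For a permutation invariant contour used across dimensions, both follow from the requirement that a scalar gain can remove all dependencies.

Without permutation invariance, the exceptional coordinate of Theorem 1 does occur. For $1\le q<p<\infty$, the norm
$$\nu(x)=\big(|x_1|^q+\|(x_2,x_3,\dots)\|_p^q\big)^{1/q}$$
is factorizable in every dimension $n\ge4$, since $(1+t^{q/p})^{-n/q}$ is completely monotone. It is one of the nested norms of [Sinz and Bethge(2010)], and a single gain suffices for it. In contrast, an $L_p$-sum of copies of $\ell_q^m$ with $q\ne p$ and $m\ge2$ does not have the scalar form (1). A gain can make its groups independent, but it cannot make its coordinates independent in all large dimensions.

For sampling, Theorem 3 rules out every scheme that draws a uniform point of an Orlicz ball, other than an $L_p$-ball, by multiplying $n\ge4$ independent coordinates by a positive scalar. The scalar may depend on these coordinates and on further randomness. Theorem 2 gives the same conclusion, in all sufficiently large dimensions, for each Lorentz sequence space and each other symmetric sequence space whose norm is not a multiple of an $L_p$-norm.

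Models of vision combine gain control with linear filters. For symmetric norms, the filters add no further cases.

**Corollary 4** *Let $n\ge7$, and let $\nu$ be a norm on $\mathbb R^n$ that is invariant under permutations and sign changes. Suppose that $AS$ has directional density proportional to $\nu^{-n}$, where $A$ is invertible and $S$ has independent coordinates. Then $\nu$ is factorizable.*

PROOF. We may assume that $\nu$ is not a multiple of the Euclidean norm. Since $n\ne2,4$, its linear isometries are then exactly the signed permutation matrices [Đoković et al.(1991)].

The norm $\nu\circ A$ is factorizable. By Lemma 1, the reflection that negates one column of $A$ and fixes the others preserves $\nu$. The columns are therefore mutually orthogonal multiples of vectors $e_i$ or $e_i\pm e_k$. So $X=AS$ splits into at least four independent groups of at most two coordinates each.

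Suppose that $\{1,2\}$ is a group. Merge it with the group containing $3$, and let $X'$ be $X$ with coordinates $2$ and $3$ exchanged. At least three groups remain, so Lemma 1 shows that $X'$ and $X$ have the same law. Since $X_1$ and $X_3$ are independent, so are $X_1$ and $X_2$. Hence all coordinates of $X$ are independent. $\square$

Finally, Theorems 1 and 2 cannot be reduced to a single dimension. For every even log-concave density $f$ on the line,
$$\nu(x)=\Big(\int_0^\infty r^{n-1}\prod_{i=1}^n f(rx_i)\,dr\Big)^{-1/n}$$
is a symmetric norm on $\mathbb R^n$ [Ball(1988)], and it is factorizable by construction. For $n\ge3$, Lemma 1 shows that it is not a multiple of an $L_p$-norm unless $f$ is $p$-generalized Normal or uniform.

We have not decided whether an arbitrary infinite set of dimensions suffices in Theorem 1, or whether Theorem 3 holds for $n=3$. Theorem 3 fails for $n=2$, where every sign invariant gauge has a factorization with $S_2=\pm1$.

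## References

- [Ball(1988)] Ball, K., 1988. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. Studia Mathematica 88, 69–84.
- [Barthe et al.(2005)] Barthe, F., Guédon, O., Mendelson, S., Naor, A., 2005. A probabilistic approach to the geometry of the $\ell_p^n$-ball. Annals of Probability 33, 480–513.
- [Barthe and Wolff(2021)] Barthe, F., Wolff, P., 2021. Volume properties of high-dimensional Orlicz balls. arXiv:2106.01675.
- [Bohnenblust(1940)] Bohnenblust, F., 1940. An axiomatic characterization of $L_p$-spaces. Duke Mathematical Journal 6, 627–640.
- [Đoković et al.(1991)] Đoković, D. Ž., Li, C.-K., Rodman, L., 1991. Isometries of symmetric gauge functions. Linear and Multilinear Algebra 30, 81–92.
- [James(1979)] James, I. R., 1979. Characterization of a family of distributions by the independence of size and shape variables. Annals of Statistics 7, 869–881.
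- [Kabluchko and Prochno(2021)] Kabluchko, Z., Prochno, J., 2021. The maximum entropy principle and volumetric properties of Orlicz balls. Journal of Mathematical Analysis and Applications 495, 124687.
- [Kabluchko et al.(2023)] Kabluchko, Z., Prochno, J., Sonnleitner, M., 2023. A probabilistic approach to Lorentz balls. arXiv:2303.04728.
- [Kac(1939)] Kac, M., 1939. On a characterization of the normal distribution. American Journal of Mathematics 61, 726–728.
- [Kotlarski(1967)] Kotlarski, I., 1967. On characterizing the gamma and the normal distribution. Pacific Journal of Mathematics 20, 69–76.
- [Krivine(1976)] Krivine, J.-L., 1976. Sous-espaces de dimension finie des espaces de Banach réticulés. Annals of Mathematics 104, 1–29.
- [Letac(1981)] Letac, G., 1981. Isotropy and sphericity: some characterisations of the normal distribution. Annals of Statistics 9, 408–417.
- [Lukacs(1970)] Lukacs, E., 1970. Characteristic Functions, 2nd Edition. Griffin, London.
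- [Lyu and Simoncelli(2009)] Lyu, S., Simoncelli, E. P., 2009. Nonlinear extraction of independent components of natural images using radial Gaussianization. Neural Computation 21, 1485–1519.
- [Rachev and Rüschendorf(1991)] Rachev, S. T., Rüschendorf, L., 1991. Approximate independence of distributions on spheres and their stability properties. Annals of Probability 19, 1311–1337.
- [Schechtman and Zinn(1990)] Schechtman, G., Zinn, J., 1990. On the volume of the intersection of two $L_p^n$ balls. Proceedings of the American Mathematical Society 110, 217–224.
- [Sinz and Bethge(2010)] Sinz, F., Bethge, M., 2010. $L_p$-nested symmetric distributions. Journal of Machine Learning Research 11, 3409–3451.
- [Sinz et al.(2009)] Sinz, F., Gerwinn, S., Bethge, M., 2009. Characterization of the $p$-generalized normal distribution. Journal of Multivariate Analysis 100, 817–820.
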